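# A Short Proof that PageRank Vectors Find Local Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Chung, and Lang proved the following local partitioning theorem. Let $C$ be a set of conductance at most $\alpha/10$ whose volume $k$ is at most two thirds of the volume of an undirected graph. For starting vertices making up at least half the volume of $C$, a sweep over any $\frac1{10k}$-approximate PageRank vector with teleport probability $\alpha$ finds a cut of conductance $O(\sqrt{\alpha\log k})$. We give a short, self-contained proof under the same hypotheses, with the explicit bound $6\sqrt{\alpha\ln(10k)}$. The proof sums the PageRank equation over a level set and applies the Cauchy–Schwarz inequality twice. It needs no mixing theorem, no induction, and no iteratively constructed sequence of cuts. Its main inequality also yields the guarantee for the algorithm `PageRank-Nibble`, with the original parameters and constants.

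## 1 Introduction

In local graph partitioning we are given one vertex of a large graph, and must find a cut of small conductance near it while reading little of the graph. Spielman and Teng [8] did this with truncated random walks. Andersen, Chung, and Lang [2] obtained better cuts in less time by sorting the vertices according to an approximate PageRank vector and testing each initial segment of the order.

The analysis in [2] follows the method of Lovász and Simonovits [7]. It associates a concave curve with the PageRank vector, derives an inequality relating the curve to itself, and iterates that inequality to obtain a mixing theorem.

The simplest earlier analysis that we know is due to Andersen and Chung [1]. It was reused by Kwok, Lau, and Lee [6], and recent work on local clustering continues to rely on it [3, 10]. That argument bounds how far PageRank can drop between two positions in the order. It then locates a suitable starting position, builds from it a sequence of sets of slowly growing volume, and adds up the drops along the sequence to reach a contradiction.

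In this paper we treat all the cuts at once. Let $p$ be an approximate PageRank vector started at one vertex, with teleport probability $\alpha<1$. Let $S_t$ be the set of vertices whose probability per degree is at least $t$. The proof has two parts:

- The sets $S_t$ have small boundaries on average:
$$\int_0^\infty t\,|\partial S_t|^2\,dt\le\frac{2\alpha}{1-\alpha}.$$
- Under the hypotheses of the partitioning theorem, the volume of the smaller side of the cut $S_t$ has integral at least $1/4$ over $\frac1{10k}\le t\le1$.

By Cauchy–Schwarz, the integral of $|\partial S_t|$ over this range is $O(\sqrt{\alpha\log k})$, so some $S_t$ has conductance $O(\sqrt{\alpha\log k})$. This proves the main theorem of [2], which is Theorem 5 there and Theorem 2 below. Replacing the weight $t$ by a step function gives the analysis of `PageRank-Nibble`, which is Theorems 6 and 7 there and Theorem 3 below.

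Several ingredients come from earlier work. The bound (5) on the flow out of a level set is the observation behind the drop lemma of Andersen and Chung [1]. Applying Cauchy–Schwarz on the boundary of a level set is a classical step in the theory of elliptic equations (see Talenti [9]). Florescu, Kyng, Probst Gutenberg, and Sachdeva [4] used the same step on graphs to study electrical routing in expanders. Averaging over thresholds is familiar from proofs of Cheeger's inequality. Our contribution is to apply these steps to PageRank with the weight $t$, which turns the upper bound into total probability and leaves no recurrence or differential inequality to solve. Lemmas 2 and 3 and Proposition 1 are from [2], and we include their proofs.

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $m$ edges and no isolated vertices. Let $A$ be its adjacency matrix, $d$ its vector of degrees, and $D$ the diagonal matrix of degrees. Vectors are rows, and inequalities between them hold entrywise. We write $\chi_v$ for the indicator vector of a vertex $v$, and set $p(S)=\sum_{x\in S}p(x)$ and $z_+=\max(z,0)$.

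### 2.1 PageRank vectors

Let $W=\frac12(I+D^{-1}A)$. For $\alpha\in(0,1]$ and any real vector $s$, the *PageRank vector* $p=\mathrm{pr}_\alpha(s)$ is defined by
$$p=\alpha s+(1-\alpha)pW.\tag{1}$$
Since $W$ is stochastic, the only solution is $\alpha\sum_{i\ge0}(1-\alpha)^i sW^i$. Hence $\mathrm{pr}_\alpha$ is linear, preserves entrywise inequalities, and preserves the sum of the entries. It also fixes $d$, because $dW=d$.

**Lemma 1.** *Let $p=\mathrm{pr}_\alpha(s)$ and $u(x)=p(x)/d(x)$. For every $S\subseteq V$,*
$$(1-\alpha)\sum_{\substack{\{x,y\}\in E\\ x\in S,\ y\notin S}}\bigl(u(x)-u(y)\bigr)=2\alpha\bigl(s(S)-p(S)\bigr).$$

**Proof.** Equation (1) says that $(1-\alpha)(p-pW)=\alpha(s-p)$. The entry of $p-pW$ at $x$ is $\frac12\sum_{y\sim x}(u(x)-u(y))$. Sum over $x\in S$, and note that the edges inside $S$ cancel. □

### 2.2 Conductance, sweeps, and level sets

The *volume* of $S$ is $\mathrm{vol}(S)=d(S)$, and $\partial S$ is the set of edges with exactly one end in $S$. We write
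$$\mu(S)=\min\bigl(\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\bigr).$$
For $S\ne\emptyset,V$, the *conductance* is $\Phi(S)=|\partial S|/\mu(S)$. It is at most 1.

A *sweep* over a vector $p$ lists the support of $p$ in nonincreasing order of $u(x)=p(x)/d(x)$. The initial segments of the list are the *sweep sets*, and $\Phi(p)$ is the least conductance of a sweep set other than $\emptyset$ and $V$. If the support has volume $N$, a sweep takes time $O(N\log(2N))$.

For $t>0$, the *level set* of $p$ at $t$ is
$$S_t=\{x: u(x)\ge t\}.$$
Every nonempty level set is a sweep set, however ties are broken. Thus, whenever $\Phi(p)$ is defined,
$$|\partial S_t|\ge\Phi(p)\,\mu(S_t)\qquad\text{for all }t>0.\tag{2}$$
Integrating one vertex at a time shows that, for $X\subseteq V$ and $\tau\ge0$,
$$\int_\tau^\infty\mathrm{vol}(S_t\cap X)\,dt=\sum_{x\in X}\bigl(p(x)-\tau d(x)\bigr)_+.\tag{3}$$

## 3 Approximate PageRank vectors

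We use the notion of approximation from [2], which allows negative entries.

**Definition 1.** *A vector $p$ is an $\epsilon$-approximate PageRank vector for $\mathrm{pr}_\alpha(\chi_v)$ if $p=\mathrm{pr}_\alpha(\chi_v-r)$ for some $r$ with $0\le r\le\epsilon d$.*

**Lemma 2.** *If $p$ is an $\epsilon$-approximate PageRank vector for $q=\mathrm{pr}_\alpha(\chi_v)$, then $q-\epsilon d\le p\le q$.*

**Proof.** We have $q-p=\mathrm{pr}_\alpha(r)$, which lies between $0$ and $\mathrm{pr}_\alpha(\epsilon d)=\epsilon d$. □

Since $q$ is a probability vector, the positive entries of $p$ sum to at most 1. In particular, $S_t$ is empty for $t>1$.

The next statement is needed only for running times, and is proved in the Appendix.

**Proposition 1.** *For $\alpha\in(0,1)$ and $\epsilon\in(0,1]$, one can compute in time $O(\frac1{\epsilon\alpha})$ a nonnegative $\epsilon$-approximate PageRank vector for $\mathrm{pr}_\alpha(\chi_v)$ whose support has volume at most $\frac2{(1-\alpha)\epsilon}$.*

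## 4 A boundary inequality for PageRank vectors

The following inequality takes the place of the mixing theorem. For $\alpha<1$, we write $\beta=2\alpha/(1-\alpha)$.

**Theorem 1.** *Let $\alpha\in(0,1)$, and let $p=\mathrm{pr}_\alpha(\chi_v-r)$ with $r\ge0$. For every nonnegative nondecreasing function $w$ on $(0,\infty)$, the level sets of $p$ satisfy*
$$\int_0^\infty w(t)\,|\partial S_t|^2\,dt\le\beta\sum_{x:\,u(x)>0}d(x)\,w(u(x)).\tag{4}$$

**Proof.** Give the edge $e=\{x,y\}$ the length $\ell(e)=|u(x)-u(y)|$. For $t>0$ we have $p(S_t)\ge0$ and $(\chi_v-r)(S_t)\le1$. Also, $u$ strictly decreases along each edge leaving $S_t$. So Lemma 1 gives
$$\sum_{e\in\partial S_t}\ell(e)\le\beta,\tag{5}$$
and Cauchy–Schwarz gives
$$|\partial S_t|^2\le\beta\sum_{e\in\partial S_t}\frac1{\ell(e)}.$$
Multiply by $w(t)$ and integrate over $t>0$. An edge $e=\{x,y\}$ with $u(x)>u(y)$ lies in $\partial S_t$ only for $t\in(u(y),u(x)]$, an interval of length $\ell(e)$. It therefore contributes at most $\beta w(u(x))$ if $u(x)>0$, and nothing otherwise. Each vertex $x$ is the upper end of at most $d(x)$ edges. □

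For $w(t)=t$, the sum in (4) is the sum of the positive entries of $p$. Therefore
$$\int_0^\infty t\,|\partial S_t|^2\,dt\le\beta.\tag{6}$$

## 5 Cuts from level sets

For a set $C\neq\emptyset,V$, define the set of good starting vertices by
$$C_\alpha=\bigl\{v\in C:\ [\mathrm{pr}_\alpha(\chi_v)](V\setminus C)\le\Phi(C)/\alpha\bigr\}.$$
This is the largest set with the property required in [2, Theorem 4].

**Lemma 3.** *For every $\alpha\in(0,1]$, we have $\mathrm{vol}(C_\alpha)\ge\mathrm{vol}(C)/2$.*

**Proof.** Let $k=\mathrm{vol}(C)$. Let $\psi$ be the distribution equal to $d/k$ on $C$ and zero elsewhere, and let $h=\mathrm{pr}_\alpha(\psi)$. Then $0\le h\le d/k$, so Lemma 1 with $S=C$ gives
$$2\alpha\,h(V\setminus C)\le|\partial C|/k\le\Phi(C).$$
By linearity, $h(V\setminus C)$ is the mean of $[\mathrm{pr}_\alpha(\chi_v)](V\setminus C)$ when $v$ is drawn from $\psi$. The lemma follows from Markov's inequality. □

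We can now prove the main theorem.

**Theorem 2.** *Let $\alpha\in(0,1]$, and let $C$ be a set of volume $k$ such that*

1. $\Phi(C)\le\alpha/10$,
2. $k\le\frac23\mathrm{vol}(V)$.

*Let $v\in C_\alpha$ and $\epsilon\le\frac1{10k}$. Then every $\epsilon$-approximate PageRank vector $p$ for $\mathrm{pr}_\alpha(\chi_v)$ satisfies*
$$\Phi(p)\le6\sqrt{\alpha\ln(10k)}.$$

**Proof.** Put $\tau=\frac1{10k}$. The exact vector $\mathrm{pr}_\alpha(\chi_v)$ has probability at most $\frac1{10}$ outside $C$. By Lemma 2, $p(C)\ge\frac8{10}$, and the positive entries of $p$ outside $C$ sum to at most $\frac1{10}$.

Every set $S$ satisfies
$$\mu(S)\ge\tfrac12\mathrm{vol}(S\cap C)-\mathrm{vol}(S\setminus C).$$
Indeed, the right side is at most $\mathrm{vol}(S)$, and it is at most $\mathrm{vol}(V\setminus S)$ because $\mathrm{vol}(V\setminus C)\ge k/2$. Applying this to $S_t$ and using (3), we get
$$\int_\tau^1\mu(S_t)\,dt\ge\tfrac12\bigl(p(C)-\tau k\bigr)-\tfrac1{10}\ge\tfrac14.\tag{7}$$

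In particular, some level set is neither empty nor $V$, so $\Phi(p)$ is defined and is at most 1. We may therefore assume that $\alpha\le1/9$, which gives $\beta\le9\alpha/4$. By (2) and (7), followed by Cauchy–Schwarz and (6),
$$\frac{\Phi(p)}4\le\int_\tau^1|\partial S_t|\,dt\le\left(\int_\tau^1t\,|\partial S_t|^2\,dt\right)^{1/2}\left(\int_\tau^1\frac{dt}t\right)^{1/2}\le\frac32\sqrt{\alpha\ln(10k)}.\qquad\square$$

For comparison, the proof in [2] gives the bound $\sqrt{45\,\alpha\log(900k)}$.

**Corollary 1.** *Let $C$ have volume $k\le\frac23\mathrm{vol}(V)$ and conductance $\Phi\in(0,\frac1{20}]$. Given $k$, $\Phi$, and a vertex of $C_{10\Phi}$, one can find a cut of conductance $O(\sqrt{\Phi\log k})$ in time $O(k/\Phi+k\log k)$.*

This follows from Theorem 2 and Proposition 1 with $\alpha=10\Phi$ and $\epsilon=\frac1{10k}$.

## 6 Finding small cuts at a given scale

The cut in Corollary 1 may be much smaller than $C$. The algorithm `PageRank-Nibble` of [2] ties the work to the size of the output by taking a scale $b$ as input. We now derive its guarantee from Theorem 1. This section is not needed for Theorem 2.

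One of the algorithm's tests uses the following notation. List all vertices in nonincreasing order of $u$, and divide $[0,2m]$ into consecutive intervals, one of length $d(x)$ for each vertex $x$. Let $p[z]$ be the continuous function with $p[0]=0$ that has slope $u(x)$ on the interval of $x$.

We assume $m\ge2$ and put $B=\lceil\log_2m\rceil$. Below, $\log$ may be read throughout as either $\ln$ or $\log_2$.

> **`PageRank-Nibble`$(v,\phi,b)$**, for a vertex $v$, a number $\phi\in(0,1]$, and an integer $b\in[1,B]$:
>
> 1. Set $\alpha=\phi^2/(225\log(100\sqrt m))$ and $\epsilon=1/(48B\,2^b)$.
> 2. Compute any $\epsilon$-approximate PageRank vector $p$ for $\mathrm{pr}_\alpha(\chi_v)$.
> 3. Return a sweep set $S$ that passes the following tests, if there is one:
>    - *conductance:* $\Phi(S)<\phi$;
>    - *volume:* $2^{b-1}<\mathrm{vol}(S)<\frac23\mathrm{vol}(V)$;
>    - *probability:* $p[2^b]-p[2^{b-1}]>\frac1{48B}$.

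**Theorem 3.** *`PageRank-Nibble` can be implemented in time $O(2^b\log^2m/\phi^2)$. Suppose that*
$$\mathrm{vol}(C)\le\tfrac12\mathrm{vol}(V),\qquad\Phi(C)\le\frac{\phi^2}{22500\log^2(100m)},$$
*and that $v\in C_\alpha$ for the $\alpha$ of step 1. Then the algorithm returns a set for at least one $b\in[1,B]$. For every $b$, any set $S$ that it returns satisfies $\mathrm{vol}(S\cap C)>2^{b-2}$.*

**Proof.** By Proposition 1, step 2 takes time $O(2^bB/\alpha)$ and produces a support of volume $O(2^bB)$. One sweep carries out all the tests. This gives the running time.

Let $q=\mathrm{pr}_\alpha(\chi_v)$, and write $T_t$ for the level sets of $q$. The parameters enter the proof only through the bounds
$$q(V\setminus C)\le\frac1{100B},\qquad\beta\le\frac{\phi^2}{25B},\tag{8}$$
whose arithmetic is checked in the Appendix.

*The scale.* Choose $\theta>0$ to maximize $\theta\,\mathrm{vol}(T_\theta)$. Put $K=\mathrm{vol}(T_\theta)$ and $M=\theta K$. Then $\mathrm{vol}(T_t)\le M/t$ for all $t>0$, and so $T_t$ is empty for $t>M$. By (3) and (8),
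$$0.99\le q(C)\le\int_0^M\min(m,M/t)\,dt=M(1+\ln m)\le1.7\,BM.$$
Thus $M>\frac1{2B}$. It follows that
$$\mathrm{vol}(T_{\theta/2}\setminus C)\le\frac{2\,q(V\setminus C)}{\theta}\le\frac K{25}.$$
Hence $K\le\mathrm{vol}(T_{\theta/2})\le m+K/25$, which implies
$$K\le\mathrm{vol}(T_{\theta/2})\le\tfrac{25}{24}m.\tag{9}$$

We also have $K\ge2$. Otherwise $T_\theta$ is a single vertex of degree one, and $\theta=M>2\beta$. By (5) applied to $q$, its neighbor lies in $T_{\theta-\beta}$. Since $2(\theta-\beta)>M$, this contradicts the choice of $\theta$. Together with (9), this shows that $b=\lfloor\log_2K\rfloor$ lies in $[1,B]$.

*The cut.* For this $b$ we have $\epsilon<\frac1{24BK}<\theta/4$. By Lemma 2, the level sets of the computed vector $p$ satisfy
$$T_\theta\subseteq S_t\subseteq T_{\theta/2}\qquad\text{for }\theta/2\le t\le3\theta/4.$$
Apply Theorem 1 with $w$ the indicator of $[\theta/2,\infty)$. The right side of (4) is $\beta\,\mathrm{vol}(S_{\theta/2})\le\beta\,\mathrm{vol}(T_{\theta/2})\le2\beta K$. So for some $t\in[\theta/2,3\theta/4]$,
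$$|\partial S_t|^2\le\frac{2\beta K}{\theta/4}=\frac{8\beta K^2}M\le\Bigl(\frac45\phi K\Bigr)^2.$$
By (9), $K\le\mathrm{vol}(S_t)\le\frac{25}{24}m$ and $\mathrm{vol}(V\setminus S_t)\ge\frac{23}{24}m\ge\frac{23}{25}K$. Thus $S_t$ passes the volume and conductance tests. The slope of $p[\,\cdot\,]$ is at least $\theta/2$ on $[0,K]$, so
$$p[2^b]-p[2^{b-1}]\ge2^{b-1}\,\frac\theta2>\frac M8>\frac1{48B}.$$
The probability test is passed as well, and the algorithm returns a set.

*The intersection.* Now let $b$ be arbitrary, and let $S$ pass the tests. Put $\sigma=1/(48B\,2^{b-1})$. The probability test shows that $p[\,\cdot\,]$ has slope greater than $\sigma$ somewhere beyond $2^{b-1}$, so $\mathrm{vol}(S_\sigma)>2^{b-1}$. One of the sweep sets $S$ and $S_\sigma$ contains the other, so $\mathrm{vol}(S\cap S_\sigma)>2^{b-1}$. By Lemma 2 and (8),
$$\mathrm{vol}(S_\sigma\setminus C)\le q(V\setminus C)/\sigma<2^{b-2}.$$
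Subtracting gives $\mathrm{vol}(S\cap C)>2^{b-2}$. □

## 7 Comparison with earlier analyses

The table shows how each analysis passes from the PageRank equation to a cut of small conductance.

| Analysis | Fact about one cut | How the cuts are combined |
|---|---|---|
| Andersen, Chung, and Lang [2] | Inequality for the Lovász–Simonovits curve | Induction on a family of upper bounds for the curve, then a choice of the number of steps |
| Andersen and Chung [1]; see also [6] | Drop lemma | Choice of a starting position, a sequence of growing sets, and a sum of drops |
| Theorem 2 | Flow bound (5) | Integration over $t$, with Cauchy–Schwarz |

As presented in [6, Section 3] for regular graphs, the drop argument follows sets until they are a logarithmic factor larger than $C$, and assumes $3|C|\log|C|\le|V|$. Inequality (7) accounts for both sides of each cut, which lets Theorem 2 cover the whole range $\mathrm{vol}(C)\le\frac23\mathrm{vol}(V)$. The intermediate mixing results of [2] (Theorems 2 and 3 there) are neither used nor reproved here.

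## 8 Appendix

**Proof of Proposition 1.** The algorithm and its analysis are those of [2], which builds on [5]. Start with $p=0$ and $r=\chi_v$. While some vertex $x$ has $\rho:=r(x)\ge\epsilon d(x)$, perform the *push*
$$p\leftarrow p+\alpha\rho\chi_x,\qquad r\leftarrow r-\rho\chi_x+(1-\alpha)\rho\chi_xW.$$
A push keeps $p$ and $r$ nonnegative and preserves the equation $p(I-(1-\alpha)W)=\alpha(\chi_v-r)$. So $p$ is an $\epsilon$-approximate PageRank vector when the loop ends.

If the eligible vertices are kept in a queue, a push at $x$ takes time $O(d(x))$. It lowers $r(V)$, which starts at 1, by $\alpha\rho\ge\alpha\epsilon d(x)$. The total time is therefore $O(\frac1{\epsilon\alpha})$.

A push at $x$ leaves $r(x)\ge\frac{1-\alpha}2\epsilon d(x)$, and pushes elsewhere do not lower $r(x)$. Summing over the support of $p$ and using $r(V)\le1$ gives the bound on its volume. □

**Proof of (8).** We have $B\le2\ln m\le2\log m$. The first inequality is checked directly for $2\le m\le6$, and follows from $1+\log_2m\le2\ln m$ for $m\ge7$. Hence
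$$B\log(100\sqrt m)\le\log m\cdot\log(10^4m)\le\log^2(100m).$$
Since $v\in C_\alpha$,
$$q(V\setminus C)\le\frac{\Phi(C)}\alpha\le\frac{\log(100\sqrt m)}{100\log^2(100m)}\le\frac1{100B}.$$
Also $\log(100\sqrt m)\ge B/4$, so $\alpha\le\phi^2/(56B)\le1/56$. Therefore $\beta\le\frac{112}{55}\alpha\le\phi^2/(25B)$. □
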